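# Reweighted Block-Greedy Coordinate Descent: Optimal Rates from the Tail of the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantee for block-greedy coordinate descent is an error of $O(1/T)$ after $T$ passes over the features, under a spectral condition on the blocks. We analyze a variant in which each thread searches a random part of its block and remembers which features dominated earlier steps. The analysis covers every smooth plus separable convex objective and every degree of parallelism. In high dimension the leading error term is $\sigma^2/T^2$, where $\sigma$ is the Euclidean norm of the solution *after its $\Theta(T)$ largest entries are deleted*. Without momentum, the method therefore matches accelerated coordinate descent, attains $T^{-3}$ for $\ell_1$-bounded solutions, and is faster still for more compressible ones. We prove a matching lower bound, among methods with sparse iterates, for each prescribed profile of solution magnitudes.

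## 1 Introduction

Our motivating problem is
$$
\min_{w}\ \frac1n\sum_{i=1}^n\ell(y_i,(Xw)_i)+\lambda\|w\|_1, \tag{1}
$$
with a smooth convex loss $\ell$ and a design matrix $X\in\mathbb R^{n\times p}$ that has very many columns. We measure work in *passes*, one pass being $p$ partial derivatives of the smooth part.

The block-greedy method of Scherrer, Tewari, Halappanavar and Haglin [1] splits the features into $B$ blocks. Each iteration updates the best feature in each of $P$ random blocks. Their main theorem bounds the expected error after $k$ iterations, that is, after $T=Pk/B$ passes, by
$$
\frac{C\,R_1^2}{(1-\epsilon)\,T}. \tag{2}
$$
Here $R_1$ bounds the $\ell_1$ distance from the iterates to a minimizer $w^\star$. The parameter $\epsilon$ measures interference between blocks and must be less than $1$.

Later work clarified the $\ell_1$ geometry of greedy selection [2, 3] and studied random-then-greedy and adaptive sampling [4, 5, 6], with rates of order $1/T$ for convex problems. Momentum gives $O(\|w^\star\|_2^2/T^2)$ for parallel randomized coordinate descent [7] and $O(\|w^\star\|_1^2\log p/T^2)$ for a greedy method [8].

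Most recently, rates of order $T^{-3}$, up to logarithms, were obtained over the $\ell_1$ ball [9, 10, 11]. They involve the Euclidean smoothness constant, which can be $p$ times the coordinate-wise constant $\beta$. Matrix games admit a related speedup [12, 13]. All of these faster rates depend on a norm of the whole solution, or on the radius of a ball containing it.

We show that the largest entries of the solution can be left out of the leading term. Let $\sigma_s(u)$ be the Euclidean norm of $u$ after its $s$ entries of largest magnitude are deleted.

Our first contribution is a *reweighted* block-greedy algorithm. Its iterations are cheaper than those of [1], and it needs no information about $w^\star$.

Second, we prove a convergence theorem for all $B$ and $P$, with no restriction on $\epsilon$. For problem (1), take $T\ge16\ln N$ and $BT\le N\le\sqrt p$. In $O(T)$ passes the algorithm finds a point with at most $N$ nonzeros and expected error
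$$
O\!\left((1+\epsilon)\,\beta\left[\frac{\sigma_{\lfloor T/96\rfloor}(w^\star)^2}{T^2}+\frac{B\,R_{1,2}^2}{N}\right]\right), \tag{3}
$$
where $R_{1,2}\le R_1$ is a mixed-norm radius. Any $N\le p$ is allowed at the price of logarithmic factors, so the second term is small in high dimension. The first term is $O(\|w^\star\|_a^2/T^{1+2/a})$ for every fixed $a\in(0,2]$. For an $s$-sparse solution it vanishes once $T\ge96s$.

Finally, we show that neither term can be improved. For $B=1$, the bound (3) is optimal for each profile of magnitudes of $w^\star$, up to constant factors in the error and in $T$.

Several ingredients are borrowed:

- The expected-descent calculation and the mixed norm are from [1].
- The block step is the $\ell_1$ proximal step of Song et al. [8].
- The damping and the monotonicity safeguard follow Richtárik and Takáč [14].
- The reweighting adapts Clarkson's algorithm [15], and its analysis uses the exchangeability argument behind the sampling lemma [16].
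- The lower bounds build on the classical chain quadratic [17] and the sparsity bound for Frank–Wolfe methods [18].

## 2 Reweighted Block-Greedy Coordinate Descent

We minimize $f=F+R$, where $R(w)=\sum_jr_j(w_j)$ and each $r_j$ is closed, proper and convex. As in [1], $F$ is convex and differentiable, with
$$
F(w+\Delta)\le F(w)+\nabla F(w)^T\Delta+\tfrac\beta2\|X\Delta\|_2^2. \tag{4}
$$
The columns of $X$ have norm at most $1$, and $f$ has a minimizer $w^\star$. These assumptions survive translation, so we take the starting point to be $0$, with $f(0)<\infty$.

Fix a partition of the features into $B$ blocks of size $p/B$. Write $w_b$ for the part of $w$ in block $b$, and let $\|w\|_{1,2}^2=\sum_b\|w_b\|_1^2$. Let $\rho_{\rm block}$ be the largest spectral radius of a principal submatrix of $X^TX$ with one index from each block, or $1$ if that is larger. Put
$$
\epsilon=\frac{(P-1)(\rho_{\rm block}-1)}{B-1},\qquad \gamma=(1+\epsilon)\beta,
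$$
with $\epsilon=0$ when $B=1$.

At the current point $w$, define the concave functions
$$
h_j(x)=-\nabla_jF(w)\,x-r_j(w_j+x)+r_j(w_j).
$$
For a set $S$ of candidate features in one block, the proposed increment $\eta(S)$ attains
$$
D(S)=\max_{\operatorname{supp}\eta\subseteq S}\ \sum_{j\in S}h_j(\eta_j)-\frac\gamma2\|\eta\|_1^2. \tag{5}
$$
Ties are broken by a fixed rule depending only on $w$ and $S$. We call $j$ *dominant in $S$* if $|\eta_j(S)|>\frac12\|\eta(S)\|_1$. At most one feature is dominant.

When $R=0$, (5) is solved by a greedy coordinate step. When $R=\lambda\|\cdot\|_1$, it is solved by sorting [8]. In that case $h_j$ is positively homogeneous whenever $w_j=0$, so all movement on zero weights can be shifted to the one with the largest $|\nabla_jF(w)|$. We break ties in this way, so each proposal creates at most one new nonzero.

> **Algorithm 1: Reweighted Block-Greedy Coordinate Descent**
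>
> **Parameters:** $B$, $P\le B$, a subsampling factor $m\in[1,p/B]$, and the number of iterations $k$.
>
> Set $N=Pk$, $\ M=\lceil p/(Bm)\rceil$ and $K=2+p/N$. Start with $w=0$ and scores $q_j=1$.
>
> Repeat $k$ times:
>
> 1. *Select* $P$ distinct blocks uniformly at random. In each, form $S=U\cup Q\cup\{J\}$ from three independent samples of that block:
>    - $U$ contains each feature independently with probability $1/m$;
>    - $Q$ consists of $M$ independent draws with probabilities proportional to $q_j$;
>    - $J$ is one draw with probabilities proportional to $|w_j|$, omitted if $w_b=0$.
> 2. *Propose* $\eta(S)$ in each selected block, in parallel. Let $\Delta$ be the sum of the proposals.
> 3. *Update* $w\gets w+\Delta$ if $\sum_jh_j(\Delta_j)\ge\frac\beta2\|X\Delta\|_2^2$.
> 4. *Promote*, whether or not $w$ changed: in each selected block, if some $j\in U\setminus Q$ was dominant in $S$, set $q_j\gets Kq_j$.

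Define
$$
T=\frac{Pk}{Bm}.
$$
A candidate set has expected size at most $4p/(Bm)$, so a run costs at most $4T$ passes in expectation. For problem (1), sampling and sorting add $O(\log p)$ operations per candidate. With $m=1$, each thread searches its entire block, as in [1]. A larger $m$ spends the same work on $m$ times as many iterations.

By (4), the test in step 3 ensures that $f$ never increases.

## 3 Convergence Analysis

Let $w^{(t)}$ be the $t$-th iterate, and let $\alpha_t=f(w^{(t)})-f(w^\star)$. Let $R_{1,2}$ be an upper bound on $\|w^{(t)}-w^\star\|_{1,2}$ for all $t\ge0$. Any $\ell_1$ bound $R_1$ will do, as will the radius of the initial level set. For (1) with $\lambda>0$ and a nonnegative loss, one may take $2f(0)/\lambda$. Put
$$
L=\frac{1+N/p+2\ln p}{\ln(2+p/N)}.
$$
Then $L\le2+2\ln p$ if $N\le p$, and $L\le2+2/c$ if $N\le p^{1-c}$ with $c>0$.

**Theorem 1.** *For all $B,P,m,k$ and every integer $0\le s\le T/(16L)$, Algorithm 1 satisfies*
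$$
\mathbb E[\alpha_k]\le256\,(1+\epsilon)\beta\left[\frac{\min\{L,T\}\,\sigma_s(w^\star)^2}{T^2}+\frac{144\,R_{1,2}^2}{mT}\right]+\Big(2e^{-T/16}+\frac1p\Big)\alpha_0 .
$$
*For $s=0$, the last term can be replaced by $e^{-T/16}\alpha_0$.*

**Proof.** The idea is that a feature which would often dominate the step is soon promoted, and no feature can be promoted many times. The large entries of $w^\star$ can therefore obstruct progress only briefly.

Put $\theta=P/(Bm)$, so that $T=\theta k$. When studying one iteration we condition on the past. We also imagine that all $B$ blocks draw candidate sets $S_b$, independently of which blocks are selected.

*Step 1: expected descent.* Let $\eta_b=\eta(S_b)$ and $\eta=\sum_b\eta_b$. We have $\|X\eta_b\|_2\le\|\eta_b\|_1$. The vector $\eta$ is a convex combination of vectors having a single entry $\pm\|\eta_b\|_1$ in each block $b$. Hence $\|X\eta\|_2^2\le\rho_{\rm block}\|\eta\|_{1,2}^2$.

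Let $c=(P-1)/(B-1)$, or $c=0$ if $B=1$. Averaging over the selected blocks gives
$$
\mathbb E\|X\Delta\|_2^2=\frac PB\Big[(1-c)\sum_b\|X\eta_b\|_2^2+c\,\|X\eta\|_2^2\Big]\le\frac PB(1+\epsilon)\sum_b\|\eta_b\|_1^2 .
$$
The iteration decreases $f$ by at least $\sum_jh_j(\Delta_j)-\frac\beta2\|X\Delta\|_2^2$, including when the update is rejected. So the errors $\alpha$ before and $\alpha'$ after the iteration satisfy
$$
\mathbb E[\alpha']\le\alpha-\theta G,\qquad\text{where } G=m\sum_b\mathbb E\,D(S_b). \tag{6}
$$

*Step 2: properties of the block step.* Define
$$
V(S)=\gamma\|\eta(S)\|_1,\qquad \chi_j(v)=\sup_x\,\{h_j(x)-v|x|\}\ \ge0 .
$$
The subdifferential of $\frac\gamma2\|\cdot\|_1^2$ at $\eta(S)$ is $V(S)$ times that of $\|\cdot\|_1$. By optimality in (5), $\eta_j(S)$ therefore maximizes $h_j(x)-V(S)|x|$ for each $j\in S$. It follows that
$$
D(S)=\frac{V(S)^2}{2\gamma}+\sum_{j\in S}\chi_j(V(S)). \tag{7}
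$$
For $j\in S\cap S'$, adding the two maximality inequalities gives
$$
\big(V(S')-V(S)\big)\big(|\eta_j(S)|-|\eta_j(S')|\big)\ge0 .
$$
Thus a shared coordinate cannot move farther when $V$ strictly increases. This has two consequences:
$$
V(S\cup S')\le V(S)+V(S'), \tag{8}
$$
$$
V(S\cup\{j\})\le2V(S)\quad\text{if $j$ is not dominant in }S\cup\{j\}. \tag{9}
$$
For (8), we may assume that the left side exceeds both $V(S)$ and $V(S')$. Each coordinate then moves no farther than it does in a set it came from, and summing proves the claim. For (9), we may assume that $V^+=V(S\cup\{j\})$ exceeds $V(S)$. Then
$$
V^+\le V(S)+\gamma|\eta_j(S\cup\{j\})|\le V(S)+V^+/2 .
$$

*Step 3: no feature is promoted often.* For $j$ in block $b$, let $V_j^+=V(S_b\cup\{j\})$. Let $\mathcal A_j$ be the event that $j\notin Q$ and $j$ is dominant in $S_b\cup\{j\}$, and put $\omega_j=\Pr(\mathcal A_j)$.

The pair $(V_j^+,\mathbf 1_{\mathcal A_j})$ is independent of the event $j\in U$, and on that event $S_b\cup\{j\}=S_b$. In particular, $j$ is promoted with probability $\theta\omega_j$.

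Let $Z_b=\sum_{j\in b}q_j$. We claim that
$$
\sum_{j\in b}\frac{q_j}{Z_b}\,\omega_j\le\frac1{M+1}. \tag{10}
$$
Make one more draw according to the scores. The left side is the probability that this draw differs from the other $M$ and is dominant in the set formed by $U$, $J$ and all $M+1$ draws. At most one of the draws has this property, and the draws are exchangeable. This proves (10).

Each iteration therefore multiplies the expected total score by at most $1+\theta(K-1)/M$. Since $T/M\le N/p$, the final scores satisfy
$$
\mathbb E\sum_jq_j\le p\,e^{(K-1)N/p}=p\,e^{1+N/p}=K^L/p .
$$
Let $n_j$ be the total number of promotions of $j$, so that its final score is $K^{n_j}$. Jensen's inequality, the bound $\omega_j\le1$, and Markov's inequality give
$$
\mathbb E[n_j]\le\min\{L,T\},\qquad \Pr\big(\max_jn_j>L\big)\le1/p. \tag{11}
$$

*Step 4: bounding the error by the descent.* Let $H$ index the $s$ entries of $w^\star$ of largest magnitude. Call an iteration *calm* if $\omega_j\le1/2$ for all $j\in H$. Whether an iteration is calm is determined before it begins. We show that in a calm iteration
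$$
\alpha\le2G+2\sqrt{\gamma G\,\Xi},\qquad\text{where }\ \Xi=\frac{144R_{1,2}^2}{m}+\Omega,\quad \Omega=\sum_{j\notin H}(w_j^\star)^2\omega_j. \tag{12}
$$

Write $V_b=V(S_b)$. We need three estimates in each block:
$$
\begin{aligned}
\sum_{j\in b}\mathbb E\,\chi_j(V_j^+)&=m\,\mathbb E\sum_{j\in U}\chi_j(V_b)\le m\,\mathbb E\,D(S_b),\\
\sum_{j\in b}\mathbb E\big[(V_j^+)^2\mathbf 1_{\mathcal A_j}\big]&=m\,\mathbb E\Big[V_b^2\sum_{j\in U}\mathbf 1_{\mathcal A_j}\Big]\le m\,\mathbb E V_b^2,\\
\sum_{j\in b}|w_j|\,\mathbb EV_j^+&\le2\|w_b\|_1\,\mathbb EV_b .
\end{aligned} \tag{13}
$$
The two equalities use the independence noted in Step 3. The first inequality follows from (7), and the second from the uniqueness of a dominant feature.

For the third, assume $w_b\ne0$ and let $J'$ be an independent copy of $J$. The left side equals $\|w_b\|_1\,\mathbb EV(S_b\cup\{J'\})$. Now apply (8) to $S_b$ and $U\cup Q\cup\{J'\}$, which have the same distribution.

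By convexity of $F$, we have $\alpha\le\sum_jh_j(w_j^\star-w_j)$. For every outcome of the sampling,
$$
h_j(w_j^\star-w_j)\le\chi_j(V_j^+)+|w_j|V_j^++|w_j^\star|V_j^+ . \tag{14}
$$
The left side is not random, and the right side is nonnegative. Outside $\mathcal A_j$ we have $V_j^+\le2V_b$, either by (9) or because $j\in Q$.

For $j\notin H$, take the expectation of (14), using $V_j^+\le2V_b+V_j^+\mathbf 1_{\mathcal A_j}$ in the last term. For $j\in H$, take the expectation conditional on the complement of $\mathcal A_j$, which has probability at least $1/2$. Summing over $j$ and applying (13) gives
$$
\alpha\le2G+4\sum_b\big(\|w_b\|_1+\|w_b^\star\|_1\big)\mathbb EV_b+\sum_{j\notin H}|w_j^\star|\,\mathbb E\big[V_j^+\mathbf 1_{\mathcal A_j}\big].
$$
By (7), $\sum_b\mathbb EV_b^2\le2\gamma G/m$. Also $\|w^\star\|_{1,2}\le R_{1,2}$ and $\|w\|_{1,2}\le2R_{1,2}$. Apply Cauchy–Schwarz to both sums, using the second line of (13) for the last one. We obtain
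$$
\alpha\le2G+\sqrt{2\gamma G}\,\Big(\frac{12R_{1,2}}{\sqrt m}+\sqrt\Omega\Big),
$$
which implies (12).

*Step 5: at least half the iterations are usually calm.* Let $\nu$ be the number of iterations that are not calm, and let $Y=\sum_{j\in H}n_j$. In an iteration that is not calm, some feature of $H$ is promoted with probability at least $\theta/2$. Hence $2^{-Y}(1-\theta/4)^{-\nu}$, evaluated at the running counts, is a supermartingale starting at $1$. Therefore
$$
\Pr(\nu>k/2,\ Y\le sL)\le2^{sL}e^{-T/8}\le e^{-T/16}.
$$
Together with (11), this gives
$$
\Pr(\nu>k/2)\le e^{-T/16}+1/p. \tag{15}
$$
If $s=0$, every iteration is calm and this probability is zero.

*Step 6: solving the recurrence.* Let $I=\lceil k/2\rceil$. For $i\le I$, let $\phi_i$, $\bar G_i$ and $\xi_i$ be the expectations of $\alpha$, $G$ and $\Xi$ at the start of the $i$-th calm iteration. Let $\phi_{I+1}$ be the expectation of $\alpha$ at the end of the $I$-th calm iteration. In each case the variable is taken to be zero if that iteration does not occur.

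Calmness is determined by the past, and the error is nonnegative and nonincreasing. So (6), (12) and Cauchy–Schwarz give
$$
\phi_{i+1}\le\phi_i-\theta\bar G_i,\qquad \phi_i\le2\bar G_i+2\sqrt{\gamma\bar G_i\xi_i}\,. \tag{16}
$$
The expected sum of $\theta\omega_j$ over all iterations is $\mathbb E[n_j]$. Thus, by (11),
$$
\theta\sum_{i\le I}\xi_i\le\Gamma:=\frac{144R_{1,2}^2\,T}{m}+\min\{L,T\}\,\sigma_s(w^\star)^2 .
$$

We may assume $\phi_{I+1}>0$. By (16), each $i\le I$ satisfies $\phi_i\le4\bar G_i$ or $\phi_i^2\le16\gamma\bar G_i\xi_i$. These alternatives give, respectively,
$$
\phi_{i+1}\le\Big(1-\frac\theta4\Big)\phi_i\qquad\text{or}\qquad\frac1{\phi_{i+1}}-\frac1{\phi_i}\ge\frac{\theta}{16\gamma\xi_i}.
$$
One of the two holds for at least $k/4$ indices. If it is the first, then $\phi_{I+1}\le e^{-T/16}\alpha_0$. If it is the second, summing and using the inequality of arithmetic and harmonic means gives
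$$
\frac1{\phi_{I+1}}\ge\frac{\theta}{16\gamma}\cdot\frac{(k/4)^2}{\sum_i\xi_i}\ge\frac{T^2}{256\,\gamma\,\Gamma}.
$$
When $\nu\le k/2$ there are at least $I$ calm iterations. Hence $\mathbb E[\alpha_k]\le\phi_{I+1}+\alpha_0\Pr(\nu>k/2)$, and (15) completes the proof. ∎

For $\ell_1$ regularization, the remainder term can be absorbed.

**Corollary 2.** *Let $R=\lambda\|\cdot\|_1$ with $\lambda\ge0$, and suppose $N\le p$ and $T\ge16\ln N$. Put $s=\lfloor T/(16L)\rfloor$. Then $w^{(k)}$ has at most $N$ nonzeros, and for an absolute constant $C$,*
$$
\mathbb E[\alpha_k]\le C(1+\epsilon)\beta\left[\frac{L\,\sigma_s(w^\star)^2}{T^2}+\frac{BR_{1,2}^2}{N}\right].
$$
*For every $a\in(0,2]$, the first term in the bracket is at most $(16L)^{2/a}\,\|w^\star\|_a^2/T^{1+2/a}$.*

**Proof.** There are $N$ proposals, and each creates at most one nonzero. Optimality gives $\nabla F(w^\star)^Tw^\star=-\lambda\|w^\star\|_1$. Applying (4) at $w^\star$ with $\Delta=-w^\star$ then yields
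$$
\alpha_0\le\tfrac\beta2\|w^\star\|_1^2\le\tfrac\beta2BR_{1,2}^2. \tag{17}
$$
The remainder in Theorem 1 is at most $3\alpha_0/N$, and $mT=N/B$. This proves the first bound.

The $(s+1)$-st largest magnitude in $w^\star$ is at most $\|w^\star\|_a(s+1)^{-1/a}$. Hence $\sigma_s(w^\star)^2\le\|w^\star\|_a^2(s+1)^{1-2/a}$, and $s+1\ge T/(16L)$ gives the last claim. ∎

If $N\le\sqrt p$, then $L\le6$ and we obtain (3). The choices $a=2$, $1$ and $\frac12$ give the rates $T^{-2}$, $T^{-3}$ and $T^{-5}$, all for the same run.

Theorem 1 also contains a bound of the form (2), for every $k$. Since $\sigma_0(w^\star)\le R_{1,2}$, taking $s=0$ gives
$$
\mathbb E[\alpha_k]\le\frac{C(1+\epsilon)\beta R_{1,2}^2}{T}+e^{-T/16}\alpha_0 .
$$
For problem (1), the last term is $O(\beta R_1^2/T)$ by (17). The factor $1/(1-\epsilon)$ has become $1+\epsilon$, and $R_{1,2}^2$ can be as small as $R_1^2/B$.

Letting the step (5) move several weights matters when the start is arbitrary. Take $F=0$, $\beta=1$, $R=\|\cdot\|_1$ and $B=1$, and start at $(1/p,\dots,1/p)$. Then $R_1=1$, but any $k$ single-coordinate updates leave an error of at least $1-k/p$. So (2), with $C$ independent of $p$, cannot hold for single-coordinate updates from every starting point.

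## 4 Lower Bounds

We now show that both terms in Corollary 2 are needed. A *$(T,N)$-method* is a randomized algorithm for the Lasso objective $\frac12\|Xw-y\|_2^2+\lambda\|w\|_1$ that knows $y$ and $\lambda$ and obeys the following rules.

- It may *activate* up to $N$ features, one at a time, and it sees their columns.
- It may query any partial derivative of the smooth part at any point supported on the active features. Its expected number of queries is at most $pT$.
- Its output is supported on the active features.

All other computation is free. Started at zero, Algorithm 1 is a $(4T,N)$-method, and $T$ passes of the algorithm of [1] form a $(T,BT)$-method.

Let $u=(u_1,\dots,u_\kappa)$ with $u_1\ge\dots\ge u_\kappa>0$, padded with zeros. Let $\mathcal P(u)$ be the class of Lasso problems with columns of norm at most $1$ that have a minimizer $w^\star$ with two properties:

- the sorted magnitudes of $w^\star$ are bounded entrywise by $u$;
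- the level set $\{f\le f(0)\}$ lies within $\ell_1$ distance $4\|u\|_1$ of $w^\star$.

**Proposition 3.** *Let $T,N\ge1$ be integers, let $p\ge9\kappa N$, and put $\tau=162T$. On some problem in $\mathcal P(u)$, any given $(T,N)$-method has expected error at least*
$$
\max\left\{\frac{\sigma_\tau(u)^2}{16\,\tau^2},\ \frac{\|u\|_1^2}{32N}\right\}.
$$

**Proof.** Given a matrix $A$ with columns of norm at most $1$ and a nonzero vector $v\ge0$, set $\lambda=\|v\|_1$ and
$$
f(w)=\tfrac14\|A(w-v)\|_2^2+\tfrac14(\mathbf 1^Tw-3\lambda)^2+\lambda\|w\|_1 .
$$
This is a Lasso problem with columns of norm at most $1$, and
$$
f(w)-f(v)=\tfrac14\|A(w-v)\|_2^2+\tfrac14(\mathbf 1^Tw-\lambda)^2+\lambda\big(\|w\|_1-\mathbf 1^Tw\big). \tag{18}
$$
All three terms are nonnegative, so $v$ is a minimizer. Since $f(0)-f(v)\le\lambda^2/2$, every point of the level set has $\|w\|_1\le(1+\sqrt2+\frac12)\lambda\le3\lambda$. The problem therefore lies in $\mathcal P(u)$ whenever the sorted entries of $v$ are bounded by $u$.

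The all-ones row adds the same known quantity to every partial derivative, so it reveals nothing. We give one random choice of $(A,v)$ for each bound. In both, $Av$ and $\lambda$ are not random.

*The second bound.* Let $v$ be a uniformly random permutation of $u$, and let $e_0,\dots,e_p$ be orthonormal. Column $j$ of $A$ is $e_0/\sqrt{2N}$ if $v_j>0$. Otherwise it is $e_0/\sqrt{2N}+e_j/\sqrt2$.

All inactive features have the same partial derivative. Until the method activates a feature in the support of $v$, the answers it receives do not depend on $v$. It therefore activates such a feature with probability at most $N\kappa/p\le1/2$.

If it does not, its output $w$ satisfies, with $z=\mathbf 1^Tw$,
$$
\|A(w-v)\|_2^2=\frac{(z-\lambda)^2}{2N}+\frac{\|w\|_2^2}{2}\ge\frac{(z-\lambda)^2+z^2}{2N}\ge\frac{\lambda^2}{4N}.
$$
By (18), the expected error is at least $\|u\|_1^2/(32N)$.

*The first bound.* Assume $\kappa>\tau$, since otherwise the bound is zero. For $g=1,\dots,\lfloor\kappa/\tau\rfloor$, form a *chain* of $\tau$ columns, called *links*:
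$$
(e_{g,i}-e_{g,i+1})/\sqrt2,\qquad i=1,\dots,\tau .
$$
Here the $e_{g,i}$ with $i\le\tau$ are distinct standard basis vectors, and $e_{g,\tau+1}=0$. Place all links at uniformly random distinct positions, and let the other columns of $A$ be zero. Let $v$ equal $u_{g\tau}$ on chain $g$ and zero elsewhere.

The sorted entries of $v$ are bounded by $u$, and
$$
Av=\frac1{\sqrt2}\sum_gu_{g\tau}\,e_{g,1},\qquad \tau\sum_gu_{g\tau}^2\ge\sigma_\tau(u)^2 .
$$
If the last link of chain $g$ is inactive, the $\tau$ entries of $A(w-v)$ belonging to that chain sum to $-u_{g\tau}/\sqrt2$. They then contribute at least $u_{g\tau}^2/(8\tau)$ to (18). It remains to show that each last link is activated with probability at most $1/2$.

Fix $g$ and reveal all other chains. Call a query or an activation a *probe*. Run the method against the following simulated oracle. When links $1,\dots,i$ have been found, a probe of link $i+1$ reveals that link, and every other unknown column is treated as zero. Stop the simulation if it exceeds $8pT$ queries or $N$ activations.

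The simulated answers are correct until a link beyond $i+1$ is activated. Indeed, until then the residual in chain $g$ is supported on its first $i+1$ rows, which later links do not touch. So the real run can activate the last link only if one of three events occurs.

1. *The real run makes more than $8pT$ queries.* By Markov's inequality this has probability at most $1/8$.

2. *The simulation activates a link beyond $i+1$.* Given the simulated history and the position of link $i+1$, the later links are uniformly placed among at least $p-\kappa$ positions. This event has probability at most $N\tau/(p-\kappa)\le1/8$.

3. *The simulation finds all $\tau$ links.* When the search for a link begins, its position is uniform among at least $8p/9$ possibilities. Call the search *fast* if it succeeds within $p/9$ probes, which has probability at most $1/8$. There are at most $9pT$ probes, so at most $81T=\tau/2$ completed searches are not fast. At least $\tau/2$ searches must then be fast. By Markov's inequality this has probability at most $1/4$.

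The three bounds sum to $1/2$, as required. ∎

For $B=P=1$ and $16\ln N\le T\le N\le\sqrt p$, Corollary 2 bounds the error on all of $\mathcal P(u)$ by
$$
O\!\left(\frac{\sigma_{\lfloor T/96\rfloor}(u)^2}{T^2}+\frac{\|u\|_1^2}{N}\right).
$$
When $p\ge9\kappa N$, this matches Proposition 3 up to constant factors in the error and in $T$, although the algorithm does not know $u$.

Taking $N=BT$ in the proposition shows that the original block-greedy algorithm has worst-case error $\Omega(\|u\|_1^2/(BT))$ for every profile, even a $1$-sparse one. For fixed $B$, improving the exponent in (2) thus requires changing the algorithm.

## 5 Conclusion

Subsampling each block and promoting dominant features replaces the $R_1^2/T$ guarantee for block-greedy coordinate descent by one whose leading term depends only on the tail of the solution. The condition $\epsilon<1$ is no longer needed, although good clustering still helps through the factor $1+\epsilon$.

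The gain over accelerated methods is a high-dimensional one: they can be preferable when the term $BR_{1,2}^2/N$ dominates. The algorithm also synchronizes $m$ times more often per pass than that of [1]. Our lower bounds do not cover methods with dense iterates or direct access to the rows of $X$. We have not optimized the constants or run experiments, and finding a version with small constants is a natural next step.
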